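# Shortlist-Then-Exploit: The Trade-off Between Winner and Nonwinner Gaps in Weak Regret for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary weak regret in $N$-armed Condorcet dueling bandits can be bounded using only the smallest gap $\Delta^\star$ of the winner, or using only the smallest gap $\Delta^\circ$ between nonwinners. We ask whether one policy can benefit from the larger gap $G=\max\{\Delta^\star,\Delta^\circ\}$. Through new lower bounds and a family of policies called *Shortlist-Then-Exploit* (STE), we show that (1) no policy has a regret bound depending only on $N$ and $G$, even for three arms; (2) a gap-oblivious policy has regret $O\big(NG^{-2}[1+\log_+(G^2/(N(\Delta^\star)^2))]\big)$, which is optimal up to constants among policies that keep the minimax rate $N/(\Delta^\star)^2$; (3) independence of $\Delta^\star$ costs order $(\Delta^\circ)^{-2}\log\log(1/\Delta^\circ)$ along a sequence of vanishing nonwinner gaps; and (4) between these extremes, regret paid near one kind of tie reduces the regret near the other exponentially. In particular, adaptation is free exactly when $\Delta^\star$ is at least of order $\Delta^\circ/\sqrt N$.

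## 1 Introduction

In a dueling bandit problem (Yue et al., 2012), a learner repeatedly picks two of $N$ arms and sees which one wins a noisy comparison. We assume that some arm $a^\star$, the Condorcet winner, beats all the others. The *weak regret* (Chen and Frazier, 2017) counts the rounds that leave $a^\star$ out. It can be small for two different reasons: the winner may stand out, or the nonwinners may be easy to tell apart. This leads to the following question: *Can one policy have small weak regret whenever either reason applies?*

Each reason is already exploited by a known algorithm. WR-TINF (Saad et al., 2024) has regret $O(N/(\Delta^\star)^2)$, however close the nonwinners are. TG-ITE-Weak (Wang and Ding, 2026) plays each pairwise test to completion, and its authors prove that its regret diverges when two nonwinners approach a tie. Its regret stays bounded as $\Delta^\star\to0$, however, because a long test involving $a^\star$ is free (Remark 1). Their experiments show both effects: each algorithm beats the other by a large factor when the appropriate gap is small.

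For best-arm identification, two procedures can be combined by alternating between them until one stops. Weak regret has no such stopping signal. Suppose that two nearly tied arms appear to beat all the rest. If one of them is the winner, comparing them is free. If the early evidence was misleading, every such comparison is a loss. To recheck a third arm, the learner must leave out one of the two, and it does not know which one it can spare.

| Policy | Expected weak regret, up to a constant | Lower bound |
|---|---|---|
| WR-TINF | $N(\Delta^\star)^{-2}$ | |
| TG-ITE-Weak (Remark 1) | $N(\Delta^\circ)^{-2}\log\frac1{\Delta^\circ}$ | |
| STE-Capped | $NG^{-2}\big[1+\log_+\frac{G^2}{N(\Delta^\star)^2}\big]$ | Corollary 1 |
| STE-Uncapped | $NG^{-2}+(\Delta^\circ)^{-2}\log\frac1G\big[\log\frac1G+\log\log\frac{16}{\Delta^\circ}\big]$ | Theorem 5 |

*Table 1: Guarantees of policies that know neither the gaps nor the horizon. Section 5 interpolates between the last two rows when a lower bound on $G$ is known.*

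In this work, we determine the cost of this dilemma. STE reduces the candidates to two by testing *triples* of arms, which are informative whichever gap is large. It then plays the two candidates against each other, and a single schedule sets how long an undecided match may last. Table 1 summarizes the results. With short matches, STE keeps the rate of WR-TINF and improves it by a factor of order $N$ at $\Delta^\star=\Delta^\circ/\sqrt N$. Below this point, its regret bound grows only logarithmically in $1/\Delta^\star$. Our lower bounds show that both the logarithm and the $\sqrt N$ threshold are necessary. They also show that a divergence like the one found by Wang and Ding affects every policy whose regret is bounded independently of the winner gap. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Problem Formulation

There are $N\ge3$ arms and an unknown matrix with $p_{u,v}=1-p_{v,u}\in(0,1)$. In round $t$, a possibly randomized policy chooses $(u_t,v_t)\in[N]^2$. Given this choice and the past, $u_t$ wins with probability $p_{u_t,v_t}$. We say that $u$ *beats* $v$ if $p_{u,v}>1/2$.

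**Assumption 1 (Condorcet winner).** Some arm $a^\star$ beats every other arm.

The *winner gap* and the *nonwinner gap* are
$$
\Delta^\star=\min_{v\ne a^\star}\big(p_{a^\star,v}-\tfrac12\big),\qquad
\Delta^\circ=\min_{\substack{u,v\ne a^\star\\u\ne v}}\big|p_{u,v}-\tfrac12\big|.
$$
Nonwinners may form cycles or tie exactly. The global gap of Wang and Ding (2026) is $\Delta=\min\{\Delta^\star,\Delta^\circ\}$, whereas we work with $G=\max\{\Delta^\star,\Delta^\circ\}$.

**Weak regret.** Let $R_\infty=\sum_{t\ge1}\mathbf 1\{a^\star\notin\{u_t,v_t\}\}$. For a given policy, define
$$
W(g_1,g_2)=\sup\big\{\mathbb E[R_\infty]:\ \Delta^\star\ge g_1,\ \Delta^\circ\ge g_2\big\},
$$
where the supremum runs over $N$-armed instances satisfying Assumption 1. For $\gamma\ll g$, the quantity $W(\gamma,g)$ measures the cost of near-ties with the winner, and $W(g,\gamma)$ measures the cost of near-ties between nonwinners.

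**Conventions.** Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. The letter $C$ denotes universal constants. Every test uses fresh samples.

**Remark 1 (TG-ITE-Weak does not depend on the winner gap).** Wang and Ding (2026, Theorem 2) prove the bound $O(N\Delta^{-2}\log(1/\Delta))$ by charging pairwise tests their expected lengths. A test containing $a^\star$ has no regret, and every other test has gap at least $\Delta^\circ$. Their proof therefore holds with $\Delta^\circ$ in place of $\Delta$. Our proofs do not use this observation.

## 3 Two-Arm Identification

When $\Delta^\star$ is tiny, the winner cannot be singled out with $O(N/G^2)$ comparisons. This section shows that a pair containing it can still be found at that cost.

### 3.1 Statistical Primitives

We use two published subroutines, each with an accuracy parameter $\varepsilon\in(0,1/2]$.

**TreeAscent$(\varepsilon)$** is the budgeted identification pass of Wang and Ding (2026, Theorem 5) at confidence $1/64$. It makes at most $CN/\varepsilon^2$ comparisons on every sequence of outcomes. If $\varepsilon\le\Delta^\star$, it returns $a^\star$ with probability at least $63/64$.

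**Challenger$(c,\varepsilon)$** is Median Elimination (Even-Dar et al., 2006) at confidence $1/32$, applied to the Bernoulli means $(p_{v,c})_{v\ne c}$. It makes at most $CN/\varepsilon^2$ comparisons, all involving $c$. With probability at least $31/32$, its output $v\ne c$ satisfies $p_{v,c}\ge\max_{u\ne c}p_{u,c}-\varepsilon$.

The third primitive plays one pair in growing blocks. It returns a leader and a measure $z$ of the evidence for that leader.

**Algorithm 1: Match$(u,v,k,b,\theta)$**

*Input:* distinct arms $u,v$, a scale $k$, a cap $b\in\{0,1,\dots,\infty\}$, and a threshold $\theta>0$.

For $i=0,1,2,\dots$:

1. Compare $u$ and $v$ in a block of $n_i=N4^{k+i}$ rounds. Let $S$ be the wins of $u$ minus the wins of $v$ in this block.
2. The leader is $u$ if $S\ge0$, and $v$ otherwise. Set $z=S^2/(2n_i)-2\log(i+2)$.
3. If $z\ge\theta$ or $i=b$, return the leader and $z$.

**Lemma 1 (Validity of a match).** Let $x>0$.

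(a) With probability at least $1-2e^{-x}$, the leader of every block with $z\ge x$ beats its opponent.

(b) Suppose that $|p_{u,v}-1/2|\ge\gamma>0$ and $n_i\gamma^2\ge2x+4\log(i+2)$. If block $i$ is played, it has $z\ge x$ with conditional probability at least $1-e^{-n_i\gamma^2/2}$.

### 3.2 Shortlisting by Triples

Any three arms include two nonwinners. If $\Delta^\circ$ is large, one of these clearly loses to the other. If $\Delta^\star$ is large, both clearly lose to $a^\star$, which TreeAscent can supply. Algorithm 2 records clear losses as penalty points. If points accumulate too slowly, it concludes that its scale is too coarse and aborts.

**Algorithm 2: Shortlist$_j$**, a process that can be paused and resumed

1. Set $w\leftarrow$ TreeAscent$(2^{-j})$ and $t\leftarrow0$. Give every arm score $0$.
2. For each level $\ell=1,2,\dots$, repeat the following step while at least three arms have score below $\ell$:
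   - Let $X$ consist of the three such arms with the smallest labels.
   - Compare every pair of distinct arms in $X\cup\{w\}$ exactly $32\cdot4^j$ times.
   - Each arm in $X$ gains $3$ points if, in this step, its win frequency against some opponent is at most $1/2-2^{-j}$. Otherwise it loses $1$ point.
   - Increase $t$ by one. **Abort** if the scores of all $N$ arms sum to less than $t/2$.

   When the repetition ends, output the two arms with the lowest scores as the *level-$\ell$ pair*, and pause.

**Lemma 2 (Two-arm identification).** For all $j,\ell\ge1$, the process Shortlist$_j$ has the following properties.

(a) It outputs its level-$\ell$ pair or aborts within $CN4^j\ell$ comparisons.

(b) The probability that it outputs a level-$\ell$ pair omitting $a^\star$ is at most $32^{-\ell}$.

(c) If $2^{1-j}\le G$, the probability that it ever aborts is at most $1/32$.

Parts (a) and (b) hold at every scale, so the policy can safely try scales that are too coarse.

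## 4 Schedule-Specific Exploitation

### 4.1 The Shared Policy

Each phase of STE chooses a pair and plays a match. If the previous match was convincing, its leader $c$ stays as the incumbent and a challenger is selected against it. This is free when $c=a^\star$. Otherwise, the policy pays to advance the shortlist. Write
$$
\ell(k,j)=1+(k-j)_+.
$$

**Algorithm 3: STE$(k_0,(b_k))$**

*Input:* an integer $k_0\ge1$ and a nondecreasing schedule $b_k\in\{0,1,\dots,\infty\}$.

Set $j\leftarrow k_0$ and $z\leftarrow-\infty$. For each phase $k=k_0,k_0+1,\dots$:

1. If $z\ge4\ell(k,j)$, set $u\leftarrow c$ and $v\leftarrow$ Challenger$(c,2^{-k})$, and go to line 3. This is a *challenge phase*.
2. Otherwise, request the level-$\ell(k,j)$ pair from Shortlist$_j$, running that process as far as needed. If it aborts, increase $j$ by one and return to line 1. If not, let $(u,v)$ be the pair. This is a *shortlist phase*.
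3. Set $(c,z)\leftarrow$ Match$(u,v,k,b_k,4\ell(k+1,j))$.
4. If this is a challenge phase and $c\ne u$, set $z\leftarrow-\infty$.

Let $L_k=N4^{k+b_k}$ be the largest block length allowed in phase $k$, and define
$$
k^\star=\min\{k\ge k_0:2^{1-k}\le G\},\qquad
k^\dagger=\min\{k\ge k^\star:L_k(\Delta^\star)^2\ge\log(b_k+3)\}.
$$
The last condition is taken to hold when $b_k=\infty$. Shortlisting becomes reliable at scale $k^\star$, and matches become long enough to resolve the winner gap at phase $k^\dagger$.

**Theorem 1 (Weak regret under any schedule).** Let $\lambda=\log\log(16+2^{-k_0}/\Delta^\circ)$. Under Assumption 1,
$$
\mathbb E[R_\infty]\le CN4^{k^\star}(1+k^\dagger-k^\star)
+C\sum_{k\ge k_0}8^{-(k-k^\star)_+}\min\Big\{L_k,\ \frac{k-k_0+\lambda}{(\Delta^\circ)^2}\Big\}.
$$
When $\Delta^\circ=0$, the minimum is $L_k$.

The first term pays for shortlisting, including the rechecks that follow undecided matches. The second pays for matches between nonwinners. Longer caps decrease the first term and increase the second.

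### 4.2 Capped Matches: Adapting to the Larger Gap

STE-Capped uses $k_0=1$ and $b_k=0$ for all $k$.

**Theorem 2 (Adaptive weak regret).** Under Assumption 1, STE-Capped satisfies
$$
\mathbb E[R_\infty]\le\frac{CN}{G^2}\left(1+\log_+\frac{G^2}{N(\Delta^\star)^2}\right).
$$

The next result explains the logarithm by relating the regret of any policy on two classes with the gaps exchanged. The policy may know $g$ and $\gamma$.

**Theorem 3 (Two-gap trade-off).** Let $0<\gamma\le g\le1/4$. For any policy, put $\alpha=g^2W(\gamma,g)/N$ and $\beta=g^2W(g,\gamma)/N$. Then
$$
(1+\beta)\,e^{3072\alpha}\ \ge\ \frac{g^2}{512N\gamma^2}.
$$
In particular, no policy has expected weak regret bounded by a finite function of $N$ and $G$.

**Corollary 1 (Optimality of STE-Capped).** For every $K>0$ there is $\kappa_K>0$ such that, for all $N\ge3$, all $0<\gamma\le g\le1/4$, and every policy,
$$
W(g,\gamma)\le\frac{KN}{g^2}
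\quad\Longrightarrow\quad
W(\gamma,g)\ge\frac{\kappa_KN}{g^2}\left(1+\log_+\frac{g^2}{N\gamma^2}\right).
$$

**Remark.** Since $\log_+x\le x$, the bound of Theorem 2 is at most $C(N/G^2+1/(\Delta^\star)^2)$. STE-Capped therefore meets the hypothesis of Corollary 1 and matches its conclusion in all three parameters. Its bound is never of larger order than that of WR-TINF. When $\Delta^\star\ge\Delta^\circ/\sqrt N$, it also improves the bound of Remark 1 by at least a factor of order $\log(1/\Delta^\circ)$. For sufficiently small $\Delta^\star$, the bound of Remark 1 is better, and Corollary 1 shows that this is unavoidable.

### 4.3 Uncapped Matches: Independence of the Winner Gap

STE-Uncapped uses $k_0=1$ and $b_k=\infty$ for all $k$.

**Theorem 4 (Weak regret independent of $\Delta^\star$).** If Assumption 1 holds and $\Delta^\circ>0$, then STE-Uncapped satisfies
$$
\mathbb E[R_\infty]\le\frac{CN}{G^2}+\frac{C\log(1/G)}{(\Delta^\circ)^2}\left(\log\frac1G+\log\log\frac{16}{\Delta^\circ}\right).
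$$

Because $G\ge\Delta^\circ$, this remains bounded as $\Delta^\star\to0$.

**Theorem 5 (Nonwinner-gap obstruction for every policy).** Let $0<g\le1/4$. If a policy has $A=\sup_{0<\gamma\le g}W(\gamma,g)<\infty$, then
$$
\limsup_{\gamma\to0}\frac{W(g,\gamma)}{\gamma^{-2}\log\log(1/\gamma)}\ \ge\ \frac1{1024}\,e^{-3072g^2A/N}.
$$

**Remark.** Wang and Ding (2026, Proposition 1) show that their algorithm can incur regret of order $\gamma^{-2}\log(1/\gamma)$ when two nonwinners have gap $\gamma$. By Theorem 5, a modification that preserves independence of $\Delta^\star$ can at best replace the logarithm by an iterated logarithm. For fixed $N$ and $g$, STE-Uncapped attains this order. Its near-tie term also carries no factor $N$.

## 5 Known-Gap Extension

Now suppose that the learner knows a number $0<g\le G$ but does not know which gap is at least $g$. Call $\varphi:(0,\infty)\to[0,\infty)$ *admissible* if it is continuous and nonincreasing, vanishes on $[g,\infty)$, and makes $\gamma\mapsto\gamma^{-2}4^{-\varphi(\gamma)}$ nonincreasing. The extreme choices are $\varphi\equiv0$ and $\varphi(\gamma)=(\log_2(g/\gamma))_+$.

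**Theorem 6 (Attaining the trade-off).** For every $g\in(0,1/2)$ and admissible $\varphi$, there are inputs $k_0,(b_k)$ for which STE satisfies
$$
\mathbb E[R_\infty]\le\frac{CN}{g^2}\big(1+\varphi(\Delta^\star)\big)
+\frac{C\,4^{-\varphi(\Delta^\circ)}}{(\Delta^\circ)^2}\log\log\Big(16+\frac g{\Delta^\circ}\Big)
$$
on all instances with $G\ge g$ and $\Delta^\circ>0$.

Conversely, for $\gamma\le g\le1/4$, Theorem 3 shows that any policy with $W(\gamma,g)\le KNg^{-2}(1+\varphi(\gamma))$ has
$$
W(g,\gamma)+\frac N{g^2}\ge\frac{e^{-3072K(1+\varphi(\gamma))}}{512\gamma^2}.
$$
Theorem 6 thus attains the trade-off up to constant multiples of $1+\varphi$ and an iterated logarithm. By Theorem 5, that iterated logarithm is necessary when $\varphi$ is bounded.

The choice $\varphi\equiv0$ gives regret $O(N/g^2)$ whenever $\Delta^\circ\ge g$, and Theorem 2 gives the same whenever $\Delta^\star\ge g$. Both rates are optimal (Proposition 1 in Appendix D). The trade-off therefore comes entirely from not knowing which gap is large.

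## 6 Limitations and Future Work

Our lower bounds concern binary weak regret. The upper bounds also cover gap-weighted weak regret, but the trade-off need not persist there, since leaving out the winner in favor of a nearly tied arm is almost free. We have not optimized constants and make no empirical claims. Three questions remain. *(i)* The sharp constant in the exponent of Theorem 3 is unknown. *(ii)* We do not know whether the factors $\log(1/G)$ in Theorem 4 can be removed without side information. *(iii)* One tied pair makes $\Delta^\circ$ vanish, so it would be useful to replace it by a parameter describing most nonwinner pairs.

## A Related Work

**Weak regret.** Chen and Frazier (2017) obtained horizon-free weak regret with the winner-stays algorithm. Saad et al. (2024) showed that the optimal regret depends on the whole preference matrix, and they gave separate algorithms for two regimes. The binary rate that we quote for WR-TINF follows from their gap-weighted bound, as explained by Wang and Ding (2026). Their second algorithm, WR-EXP3-IX, uses nonwinner comparisons by searching all opponents of each incumbent. Its gap-weighted guarantee pays a factor $N$ for each nonwinner. Wang and Ding are the closest to our work. We take from them the identify-then-exploit design, budgeted TreeAscent, and the idea of screening an incumbent with geometrically decreasing error probabilities. To our knowledge, no earlier work studies the price of adapting to both gaps.

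**Pure exploration.** Karnin (2016) separates finding a candidate from verifying it. Maiti et al. (2024) identify the winner at a cost governed by its own gaps. Saad et al. (2026) attain, up to logarithmic factors, the minimum of that cost and a cost that exploits nonwinner comparisons. They double a budget until either of two certificates succeeds, and our search over $j$ follows the same general pattern. Theorem 3 shows that weak-regret guarantees cannot be combined by taking a minimum.

**Trade-offs and techniques.** Lattimore (2015) studies a different regret frontier, between the possible best arms of an ordinary bandit. Scores that perform a biased random walk are a classical device for avoiding union bounds (Feige et al., 1994). The blocks in Match follow the usual doubling construction of iterated-logarithm tests (Karnin et al., 2013). The last step in the proof of Theorem 5 is a Bernoulli version of the argument of Farrell (1964), and Proposition 1 uses the averaging method of Auer et al. (2002).

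## B Primitive Tests and Shortlisting

*Proof of Lemma 1.* (a) Fix an arm that does not beat its opponent. Its lead in block $i$ is a sum of $n_i$ independent signs with nonpositive mean. By Hoeffding's inequality, it leads with $z\ge x$ with probability at most $e^{-x}(i+2)^{-2}$. Sum over $i\ge0$ and over at most two such arms.

(b) The better arm has expected lead at least $2\gamma n_i$. Its lead exceeds $\gamma n_i$ except with probability $e^{-n_i\gamma^2/2}$. In that case $z\ge n_i\gamma^2/2-2\log(i+2)\ge x$. ∎

*Proof of Lemma 2.* (a) Until the level-$\ell$ pair is output, only scores below $\ell$ change, so every score is at most $\ell+2$. Surviving step $t$ requires $t/2\le N(\ell+2)$. There are thus at most $2N(\ell+2)+1$ steps, each with at most $192\cdot4^j$ comparisons. TreeAscent adds at most $CN4^j$.

(b) Put $\eta=2^{-64}$. In a step with $a^\star\in X$, the winner has at most three opponents. By Hoeffding's inequality, it gains points with conditional probability at most $3e^{-64}\le\eta$. Let $\sigma$ be its score. Since $32^3\eta+32^{-1}\le1$, the process $32^\sigma$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives $\Pr(\sup\sigma\ge\ell)\le32^{-\ell}$. The level-$\ell$ pair contains every arm with score below $\ell$, which proves the claim.

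(c) If $G=\Delta^\circ$, one nonwinner in $X$ loses to another by a gap of at least $2^{1-j}$. Otherwise $G=\Delta^\star$, and $w=a^\star$ except with probability $1/64$. In this second case, condition on $w=a^\star$. A nonwinner in $X$ then loses to $w$ by at least $2^{1-j}$.

Say that a step *fails* if no arm gains points. In both cases, each step fails with conditional probability at most $e^{-64}\le\eta$. A failed step changes the total score by $-3$, and any other step raises it by at least $1$. Aborting at step $t$ therefore requires more than $t/8$ failures. A union bound over $t$ and over the set of failed steps bounds the abort probability by
$$
\frac1{64}+\sum_{t\ge1}2^t\eta^{t/8}=\frac1{64}+\frac1{127}<\frac1{32}.\qquad\blacksquare
$$

## C Weak Regret

Give each process Shortlist$_j$ its own independent supply of outcomes, and let $\mathcal S$ be the $\sigma$-field generated by the complete runs of all these processes. The policy reveals only initial segments of the runs, so this construction does not change its law. The guarantees of Match and Challenger hold conditionally on $\mathcal S$ and on the history before the call.

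Let $J$ be the first $j\ge k_0$ whose run never aborts. The index $j$ in Algorithm 3 never exceeds $J$. The event $\{J\ge j\}$ is independent of run $j$, and Lemma 2(c) gives
$$
\Pr(J\ge j)\le32^{-(j-k^\star)_+}.\tag{1}
$$
We may assume that the bound in Theorem 1 is finite. Every match is then capped or has a positive gap, so it ends almost surely by Lemma 1(b). Since $J<\infty$ almost surely, every phase ends almost surely.

### C.1 Probability of a Bad Phase

Call a phase *bad* if it is a shortlist phase whose pair omits $a^\star$, or a challenge phase whose incumbent $u$ is not $a^\star$. Let $B_k$ be the event that phase $k$ is bad. Let $F_k$ be the event that some block of its match has $z\ge4\ell(k+1,J)$ and a leader that does not beat its opponent.

**Lemma 3.** For all $k\ge k_0$, we have $\Pr(B_k)+\Pr(F_k)\le C\,8^{-(k-k^\star)_+}$.

*Proof.* It suffices to treat $k=k^\star+s$ with $s\ge0$. By (1),
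$$
e_s:=\sum_{j\ge k_0}\Pr(J\ge j)\,32^{-(k-j)_+}\le(s+2)32^{-s}.
$$
Indeed, each of the $s+1$ terms with $k^\star\le j\le k$ is at most $32^{-s}$, and the two remaining tails are geometric. By Lemma 2(b) and independence, phase $k$ is a bad shortlist phase with probability at most $e_s$. Applying Lemma 1(a) conditionally on $\mathcal S$, and using $e^4>32$, gives
$$
\Pr(F_k)\le2\,\mathbb E\big[e^{-4\ell(k+1,J)}\big]\le e_s.
$$

We next claim that an incumbent $u\ne a^\star$ beats its challenger in phase $k$ with conditional probability at most $1/32$. Since $2^{-k}\le G/2$, a successful Challenger call returns an arm $v$ with
$$
p_{v,u}\ge\tfrac12+\Delta^\star-G/2.
$$
If $G=\Delta^\star$, this exceeds $1/2$. If $G=\Delta^\circ$ and $u$ beats $v$, then both arms are nonwinners and $p_{v,u}\le1/2-G$, a contradiction. This proves the claim.

Let $q_s$ be the probability that phase $k^\star+s$ is a bad challenge phase. Suppose that phase $k+1$ is a bad challenge phase and that $F_k$ does not occur. Its incumbent $c\ne a^\star$ led the last block of phase $k$ with $z\ge4\ell(k+1,J)$, so $c$ beats its opponent in that match. That opponent cannot be $a^\star$. Hence phase $k$ was either a bad shortlist phase or, by line 4, a challenge phase whose incumbent $c$ beats its challenger. Therefore
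$$
q_{s+1}\le q_s/32+2e_s.
$$
Multiplying by $32^{s+1}$ and summing from $q_0\le1$ gives $q_s\le C(s+1)^2\,32^{-s}$. Finally, $\Pr(B_k)+\Pr(F_k)\le q_s+2e_s\le C8^{-s}$. ∎

### C.2 Cost of Shortlisting

**Lemma 4.** The expected number of comparisons that STE makes inside all Shortlist processes is at most $CN4^{k^\star}(1+k^\dagger-k^\star)$.

*Proof.* Fix $j\ge k_0$. Let $\Lambda_j$ be the supremum of the levels requested from Shortlist$_j$, or $0$ if there is no request. Put $x=(k^\dagger-j)_+$, so that $j+x=\max\{j,k^\dagger\}$. Every request requires $J\ge j$, and requests in phases up to $j+2x+3$ have level at most $2x+4$.

Every later phase can be written as $k+1$, with $k=j+x+r$ and $r\ge x+3$. Its level satisfies
$$
\ell:=\ell(k+1,j)=x+r+2\le2r-1.
$$
Suppose that Shortlist$_j$ receives a request in this phase and that neither $B_k$ nor $F_k$ occurs. Then $a^\star$ played in the match of phase $k$, and it was the incumbent if that was a challenge phase.

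If the last block of that match had $z\ge4\ell$, its leader would be $a^\star$, because $\ell\ge\ell(k+1,J)$. Line 4 would leave $z$ unchanged, and line 1 would prevent the request. So the last block had $z<4\ell$. The match threshold was at least $4\ell$, because the scale index never decreases. It follows that $b_k$ is finite and that block $b_k$ was played with $z<4\ell$.

Both $b_k$ and the map $b\mapsto4^b/\log(b+3)$ are nondecreasing. Since $k\ge k^\dagger+r$ and $4^r\ge16r-4$ for $r\ge3$,
$$
L_k(\Delta^\star)^2\ge4^r\log(b_k+3)\ge8\ell+4\log(b_k+2).
$$
By Lemma 1(b), a block $b_k$ involving $a^\star$ has $z<4\ell$ with probability at most $e^{-4^r/2}$, conditionally on $\mathcal S$ and the preceding history. By Lemma 3 and (1), the request therefore has probability at most
$$
C8^{-(k-k^\star)}+32^{-(j-k^\star)_+}e^{-4^r/2}\le C8^{-(j-k^\star)_+-r}.
$$
Consequently,
$$
\mathbb E[\Lambda_j]\le(2x+4)\Pr(J\ge j)+C\sum_{r\ge3}r\,8^{-(j-k^\star)_+-r}
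\le C(1+x)8^{-(j-k^\star)_+}.
$$
By Lemma 2(a), the expected total cost is at most $CN\sum_j4^j\mathbb E[\Lambda_j]$. Substitute $x\le k^\dagger-k^\star+(k^\star-j)_+$ and sum the geometric series on both sides of $k^\star$. ∎

### C.3 Cost of a Match Between Nonwinners

**Lemma 5.** Conditionally on the preceding history, a phase-$k$ match between nonwinners has expected length at most
$$
CN4^k+C\min\{L_k,\ (k-k_0+\lambda)/(\Delta^\circ)^2\}.
$$

*Proof.* The length is always at most $4L_k/3$. For the other bound, assume $\Delta^\circ>0$ and put $s=k-k_0$. The threshold is at most $4(s+2)$. Let $m$ be the first integer $i\ge0$ with
$$
n_i(\Delta^\circ)^2\ge8(s+2)+4\log(i+2).
$$
The inequality persists for $i>m$, since at each step the left side quadruples and the right side at most doubles. By Lemma 1(b), every block $i\ge m$ ends the match with conditional probability at least $1-e^{-8}$. The expected length is thus at most $Cn_m$.

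If $m=0$, this is $CN4^k$. Otherwise, minimality gives
$$
\tfrac14n_m(\Delta^\circ)^2<8(s+2)+4\log(m+1)\le16\cdot2^{s+m}.\tag{2}
$$
Since $n_m=N4^{k_0+s+m}$, we obtain $2^m\le64\cdot4^{-k_0}/(\Delta^\circ)^2$, and hence $\log(m+1)\le C\lambda$. As $\lambda\ge1$, the first inequality of (2) now gives $n_m\le C(s+\lambda)/(\Delta^\circ)^2$. ∎

### C.4 Proofs of the Upper Bounds

*Proof of Theorem 1.* In a phase that is not bad, all comparisons in Challenger and Match involve $a^\star$. In a bad phase, Challenger costs at most $CN4^k$, and the match is either free or covered by Lemma 5. The event $B_k$ is determined before the match starts. Lemma 3 therefore bounds the expected regret of these calls by
$$
C\sum_{k\ge k_0}8^{-(k-k^\star)_+}\left(N4^k+\min\Big\{L_k,\frac{k-k_0+\lambda}{(\Delta^\circ)^2}\Big\}\right).
$$
The terms $N4^k$ contribute at most $CN4^{k^\star}$. Lemma 4 accounts for all remaining comparisons. ∎

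*Proof of Theorems 2 and 4.* With $k_0=1$, we have $4/G^2\le4^{k^\star}\le16/G^2$.

If $b_k=0$, then $L_k=N4^k$, so the sum in Theorem 1 is at most $CN4^{k^\star}$. Also, $k^\dagger$ is the first $k\ge k^\star$ with $N4^k(\Delta^\star)^2\ge\log3$. Hence $k^\dagger-k^\star\le1+\log_+(G^2/(N(\Delta^\star)^2))$, which proves Theorem 2.

If $b_k=\infty$, then $k^\dagger=k^\star$, and the sum is at most $Ck^\star(k^\star+\lambda)/(\Delta^\circ)^2$. Theorem 4 follows from $k^\star\le C\log(1/G)$ and $\lambda\le\log\log(16/\Delta^\circ)$. ∎

## D Lower Bounds

Let $P,Q$ be the laws, under two matrices, of a history stopped at a bounded stopping time. By the chain rule, $\mathrm{KL}(P\|Q)$ is the expected sum under $P$ of the Bernoulli divergences of the observed duels (see Kaufmann et al., 2016). Pinsker's inequality and data processing give, for any event $E$ of this history,
$$
\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad
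P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\tag{3}
$$
For $|x|\le1/4$, we use $\mathrm{kl}(\frac12+x,\frac12-x)\le16x^2$ and $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$. Let $M_w(t)$ count the rounds up to time $t$ that involve arm $w$.

### D.1 Equal Gaps

**Proposition 1.** For $0<g\le1/4$, every policy has $W(g,g)\ge N/(3456g^2)$.

*Proof.* Let $P$ have $p_{u,v}=1/2+g$ for $u<v$. Form $P^{(w)}$ by making $w$ beat every other arm with gap $g$. Put $T=1+\lfloor N/(576g^2)\rfloor$. The first $T$ pairs are chosen after observing only $T-1$ outcomes, so (3) gives
$$
\mathbb E_{P^{(w)}}[M_w(T)]\le\mathbb E_P[M_w(T)]+T\sqrt{8g^2\,\mathbb E_P[M_w(T-1)]}.
$$
Since $\sum_wM_w(t)\le2t$, Jensen's inequality bounds the average of the right side over $w$ by
$$
2T/N+T\sqrt{16g^2(T-1)/N}\le5T/6.
$$
Some $P^{(w)}$ therefore has expected regret at least $T/6\ge N/(3456g^2)$. ∎

### D.2 The Two-Gap Trade-off

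For $|x|\le g$, let $P_x$ have $p_{1,2}=1/2+x$ and $p_{u,v}=1/2+g$ for all other pairs $u<v$. For $w\ge3$, obtain $Q_{x,w}$ from $P_x$ by making $w$ beat every other arm with gap $g$. For $0<\gamma\le g$, these instances have the following parameters.

| Instance | Winner | $\Delta^\star$ | $\Delta^\circ$ |
|---|---|---|---|
| $P_\gamma$ | $1$ | $\gamma$ | $g$ |
| $P_{-\gamma}$ | $2$ | $\gamma$ | $g$ |
| $Q_{\gamma,w}$ | $w$ | $g$ | $\gamma$ |

Let $D(t)$ be the number of rounds up to $t$ that omit arm $1$, plus the number that omit arm $2$. At most $D(t)$ of these $t$ rounds use a pair other than $\{1,2\}$. Checking each possible pair also shows that
$$
\sum_{w\ge3}M_w(t)\le D(t).\tag{4}
$$

**Lemma 6 (An overlooked winner).** Let $A>0$ and $\alpha=g^2A/N$, and define
$$
E_{T,w}=\{D(T)\le16A,\ M_w(T)\le48A/N\}.
$$
If $P_x(E_{T,w})\ge1/4$, then $Q_{x,w}(E_{T,w})\ge e^{-3072\alpha}/16$.

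*Proof.* Stop after $T$ rounds, or earlier upon selecting a pair that makes $M_w$ exceed $48A/N$, without observing its outcome. The stopped history determines $E_{T,w}$. The two matrices differ only in duels involving $w$, so the divergence is at most $16g^2\cdot48A/N=768\alpha$. Apply the second inequality in (3). ∎

*Proof of Theorem 3.* Put $A=W(\gamma,g)$ and $B=W(g,\gamma)$. We may assume that both are finite, and $A>0$ by Proposition 1. Let $T=\lfloor1/(32\gamma^2)\rfloor$, and let $\mu$ be the pointwise minimum of the laws of the $T$-round history under $P_\gamma$ and $P_{-\gamma}$. By (3), its total mass is at least $1-\sqrt{8\gamma^2T}\ge1/2$.

Omitting arm $1$ incurs regret under $P_\gamma$, and omitting arm $2$ incurs regret under $P_{-\gamma}$. Since $\mu$ is dominated by both laws, $\int D(T)\,d\mu\le2A$. By (4), some $w\ge3$ satisfies
$$
\int M_w(T)\,d\mu\le\frac{2A}{N-2}\le\frac{6A}N.
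$$
Markov's inequality gives $P_\gamma(E_{T,w})\ge\mu(E_{T,w})\ge\frac12-\frac18-\frac18=\frac14$.

On $E_{T,w}$, at least $T-16A$ rounds compare arms $1$ and $2$, and each of them incurs regret under $Q_{\gamma,w}$. Lemma 6 thus yields $T-16A\le16Be^{3072\alpha}$. Using $T\ge1/(32\gamma^2)-1$ and multiplying by $g^2/N$, we get
$$
\frac{g^2}{32N\gamma^2}\le1+16\alpha+16\beta e^{3072\alpha}\le16(1+\beta)e^{3072\alpha}.
$$

The argument uses $A$ and $B$ only as upper bounds on the regret of instances with $G=g$. A bound depending only on $N$ and $G$ could therefore serve as both, which is contradictory as $\gamma\to0$. ∎

*Proof of Corollary 1.* If $\beta\le K$, Theorem 3 gives
$$
1+\log_+\frac{g^2}{N\gamma^2}\le3072\alpha+1+\log\big(512(1+K)\big).
$$
Since $W(\gamma,g)\ge W(g,g)$, Proposition 1 gives $\alpha\ge1/3456$. The right side is thus at most $\alpha$ times a constant depending only on $K$. ∎

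### D.3 The Iterated Logarithm

*Proof of Theorem 5.* The policy can be run on $P_0$, although that matrix has no Condorcet winner. Finite-horizon expectations under $P_x$ are continuous in $x$. Letting $x\to0$ from above shows that arm $1$ is omitted at most $A$ times in expectation under $P_0$, at every horizon. Letting $x\to0$ from below shows the same for arm $2$. By monotone convergence, $\mathbb E_{P_0}[D(\infty)]\le2A$.

By (4), some $w\ge3$ has $\mathbb E_{P_0}[M_w(\infty)]\le6A/N$. Hence $P_0(E_{T,w})\ge3/4$ for every $T$. Write $Q_x=Q_{x,w}$ and $p=e^{-3072g^2A/N}/16$, and let $\tau$ be the first $t$ with $D(t)>16A$. Lemma 6 gives $Q_0(\tau>T)\ge p$ for every $T$. All but at most $16A$ rounds before $\tau$ compare arms $1$ and $2$, so
$$
\mathbb E_{Q_\gamma}[\tau]\le W(g,\gamma)+16A+1.
$$

Suppose that the limit superior in the theorem is less than $p/64$. For $\gamma_i=e^{-i^2}$ and all large $i$, it follows that
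$$
\mathbb E_{Q_{\gamma_i}}[\tau]\le\frac p{32}\gamma_i^{-2}\log i.
$$
Let $I_i=\big(p^2\gamma_i^{-2}/32,\ \gamma_i^{-2}\log i\big]$. Up to the left endpoint, the laws under $Q_{\gamma_i}$ and $Q_0$ are within total variation $p/4$. Under $Q_{\gamma_i}$, the time $\tau$ therefore exceeds that endpoint with probability at least $3p/4$. By Markov's inequality, it exceeds the right endpoint with probability at most $p/32$. Thus $Q_{\gamma_i}(\tau\in I_i)\ge p/2$.

Stop the history at $\tau$ or at the right endpoint of $I_i$, whichever comes first. Then $\mathrm{KL}(Q_{\gamma_i}\|Q_0)\le4\gamma_i^2\,\mathbb E_{Q_{\gamma_i}}[\tau]\le(p/8)\log i$, and (3) gives
$$
Q_0(\tau\in I_i)\ge2^{-2/p}\,i^{-1/4}.
$$
These probabilities have infinite sum. The intervals $I_i$ are disjoint for large $i$, which is a contradiction. ∎

## E Known-Gap Extension

*Proof of Theorem 6.* Let $k_0$ be the first integer $k\ge1$ with $2^{1-k}\le g$. Then $k^\star=k_0$, $4^{k_0}\le16/g^2$, and $\lambda\le\log\log(16+g/\Delta^\circ)$.

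For integers $s\ge0$, put $\gamma_s=\inf\{\gamma>0:\varphi(\gamma)\le s\}$. This sequence is nonincreasing, and $\varphi(\gamma_s)=s$ whenever $\gamma_s>0$. Admissibility then shows that $4^s\gamma_s^2$ is nonincreasing. Let $b_{k_0+s}$ be the least integer $b\ge0$ with
$$
N4^{k_0+s+b}\gamma_s^2\ge\log(b+3),
$$
or $\infty$ if $\gamma_s=0$. This schedule is nondecreasing. For $s=\lceil\varphi(\Delta^\star)\rceil$ we have $\gamma_s\le\Delta^\star$, so $k^\dagger-k^\star\le\lceil\varphi(\Delta^\star)\rceil$. This bounds the first term of Theorem 1.

For the sum in Theorem 1, put $f=\varphi(\Delta^\circ)$ and $V=4^{-f}/(\Delta^\circ)^2$, and write $k=k_0+s$. If $s<f$, then $\gamma_s\ge\Delta^\circ$, and admissibility gives $\gamma_s^{-2}\le4^sV$. When $b_k=0$, we have $L_k=N4^k$. When $b_k\ge1$, minimality gives
$$
L_k<4\gamma_s^{-2}\log(b_k+2)\le4\cdot2^{b_k}/(\Delta^\circ)^2.
$$
The outer inequality implies $2^{b_k}\le4^{1-k_0}/(\Delta^\circ)^2$, so $\log(b_k+2)\le C\lambda$. In both cases, $L_k\le4^s(N4^{k_0}+C\lambda V)$. The terms with $s<f$ therefore sum to at most $C(N/g^2+\lambda V)$. The remaining terms sum to at most
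$$
\sum_{s\ge f}8^{-s}\frac{s+\lambda}{(\Delta^\circ)^2}\le V\sum_{s\ge0}2^{-s}(s+\lambda)\le C\lambda V.
$$
Substituting these bounds into Theorem 1 completes the proof. ∎
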